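# Subdifferentials of Convex Marginal Functions via Fibrewise Intersection Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Jourani computed the subdifferential of the marginal function of a closed convex program in Banach spaces, at a parameter where a solution exists, under an intersection formula that is uniform in the parameter. We study how much of this uniformity is needed. An asymptotic estimate along sequences of parameters suffices if one constant serves all directions. With direction-dependent constants, at a continuity point of the marginal function, the estimate is necessary and gives the formula up to norm closure. Our main result assumes no uniformity: if each problem in an open set of parameters has a solution and a Lagrange multiplier, then the formula holds there outside a nowhere dense set of a kind we call d.c. scattered. For separable parameter spaces, every d.c. scattered set is contained in such an exceptional set. For one real parameter, we determine the exceptional sets exactly.

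**Key Words.** Parametric convex programming; marginal function; subdifferential; intersection formula; exceptional set

**AMS Subject Classifications:** 49J53; 49Q12; 90C25; 90C31.

## 1 Introduction

Metric estimates for the intersection of two sets are a standard source of calculus rules, and in particular of sensitivity formulas. Let $X,Y$ be real Banach spaces, let $f:X\times Y\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $F:X\rightrightarrows Y$ have a closed convex graph. These assumptions hold throughout. Put
$$m(x)=\inf\{f(x,y):y\in F(x)\},\qquad M(x)=\{y\in F(x):f(x,y)=m(x)\in\mathbb R\},\tag{1}$$
and
$$C_1=\operatorname{epi}f,\qquad C_2=\operatorname{Gr}F\times\mathbb R,\qquad \rho(z)=d(z,C_1)+d(z,C_2).$$
Let $y_0\in M(x_0)$ and $z_0=(x_0,y_0,m(x_0))$. An and Jourani [2, Theorem 4.1] proved that the *intersection formula*
$$d(z,C_1\cap C_2)\le a\rho(z)\qquad\forall z\in\mathbb B(z_0,r),\tag{2}$$
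with some $a,r>0$, implies
$$\partial m(x_0)=R(x_0):=\bigcup_{(x^*,y^*)\in\partial f(x_0,y_0)}\{x^*+D^*F(x_0,y_0)(y^*)\}.\tag{3}$$

**The formula at a given parameter.** Condition (2) involves every fibre $\{x\}\times Y\times\mathbb R$ with $x$ near $x_0$. We replace it by an asymptotic estimate along one sequence of fibres in each direction. With a common constant, this gives (3) and its singular counterpart. If $m$ is continuous at $x_0$, the version with direction-dependent constants is necessary for (3) and gives $\partial m(x_0)=\operatorname{cl}R(x_0)$, with norm closure (Theorem 4.1).

**Qualification of one problem at a time.** Let $\Omega$ be an open set on which $M(x)\ne\emptyset$. Formula (3) at $x\in\Omega$ forces the multiplier rule for the problem with $x$ frozen:
$$0\in\partial f(x,\cdot)(y)+N(y;F(x))\quad\text{for some }y\in M(x).\tag{4}$$
Conversely, if (4) holds at each $x\in\Omega$, with no bound on the multipliers, then (3) holds in $\Omega$ outside a d.c. scattered, hence nowhere dense, set (Theorem 4.2). This class of sets is optimal for separable $X$ (Theorems 4.3 and 4.4). There are no exceptional parameters if $f$ is the restriction of a continuous convex function and each of $\operatorname{dom}f$, $\operatorname{Gr}F$ is given by finitely many smooth convex inequalities with its own Slater point (Theorem 4.5).

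Formula (3) is also known under interiority conditions [3, 4], polyhedrality conditions [17] and dual closedness conditions (see [7, 8]). These yield (3) at all parameters with solutions at once. The qualification-free results of [1, 14] change the right-hand side, by passing to limits or by restricting the data to a flat. Our aim is to keep (3) unchanged and to lower the hypothesis to the necessary condition (4). We know of no earlier description of the parameters at which (4) can fail to give (3).

Section 2 collects the tools, and Section 3 introduces the weakened intersection formulas. The main results are proved in Section 4 and compared with earlier work in Section 5. Section 6 concludes.

## 2 Preliminaries

Products carry the sum norm, $\mathbb B(x,r)$ is an open ball, and $\mathbb B_{X^*}$ is the closed dual unit ball. We write $\operatorname{cl}$ and $\operatorname{cl}^*$ for the norm and weak* closures, $\delta_C$ for the indicator function, and $\varphi'(x;h)$ for the one-sided directional derivative. Subdifferentials and normal cones are those of convex analysis. Further, $\partial^\infty\varphi(x)=N(x;\operatorname{dom}\varphi)$ and
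$$D^*F(x,y)(y^*)=\{x^*:(x^*,-y^*)\in N((x,y);\operatorname{Gr}F)\}.$$
A point of $K\subset X^*$ is *weak\* exposed* if it is the unique maximizer over $K$ of $\langle\cdot,h\rangle$ for some $h\in X$.

We use the Moreau–Rockafellar sum rule and the following facts.

**(F1)** If $C\subset X$ is convex and $x\in C$, then $\partial d(\cdot,C)(x)=N(x;C)\cap\mathbb B_{X^*}$ [2, Proposition 2.1].

**(F2)** A convex function $\varphi$ that is finite and continuous at $x$ is Lipschitz near $x$. The set $\partial\varphi(x)$ is nonempty and weak* compact, and $\varphi'(x;h)=\max_{u\in\partial\varphi(x)}\langle u,h\rangle$ [13].

**(F3)** If $\Phi$ is proper, convex and lower semicontinuous on $X\times Y$, then $\inf_y\Phi(\cdot,y)$ is continuous at each interior point of its domain at which it is finite [6, Proposition 2.152].

**(F4)** (Simons [15]) Let $B\subset K\subset X^*$ with $K$ bounded, and suppose that every $h\in X$ attains its supremum over $K$ at a point of $B$. Then, for every bounded sequence $(h_k)$ in $X$,
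$$\sup_{u\in K}\limsup_k\langle u,h_k\rangle=\sup_{u\in B}\limsup_k\langle u,h_k\rangle.$$

Let $\mathcal D$ be the space of differences of two Lipschitz convex functions on $X$, and let $\mathcal D_+$ consist of its nonnegative members. The space $\mathcal D$ is stable under finite maxima and minima, because
$$\max(\varphi_1-\psi_1,\varphi_2-\psi_2)=\max(\varphi_1+\psi_2,\varphi_2+\psi_1)-(\psi_1+\psi_2).$$

**Definition 2.1.** A point $x$ is a *corner zero* of $g\in\mathcal D_+$ if $g(x)=0$ and $g'(x;h)>0$ for some $h$. A set $E\subset X$ is *d.c. scattered* if, for every nonempty $A\subset E$, there are an open set $U$ meeting $A$ and a function $g\in\mathcal D_+$ such that all points of $A\cap U$ are corner zeros of $g$.

Closed hyperplanes are examples. Subsets of d.c. scattered sets are d.c. scattered.

**Proposition 2.1.**

*(i) Every d.c. scattered set is nowhere dense.*

*(ii) If $X$ is separable and $W\subset X$ is open, there is $b_W\in\mathcal D_+$ with $\{b_W>0\}=W$.*

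*Proof.* (i) Suppose that $E$ is dense in a nonempty open set $W$, and take $U,g$ for $A=E\cap W$. By continuity, $g$ vanishes on the open set $U\cap W$. So it has no corner zero there, a contradiction.

(ii) Write $W=\bigcup_n\mathbb B(x_n,r_n)$. Sum the functions $\max(r_n,\|x-x_n\|)-\|x-x_n\|$ with positive weights $c_n$ such that $\sum_nc_n(1+r_n+\|x_n\|)<\infty$. □

## 3 Fibrewise intersection formulas

Fix $y_0\in M(x_0)$. Let $R^\infty(x_0)$ be the right-hand side of (3) with $\partial^\infty f$ in place of $\partial f$. For $k\ge0$ and $\beta\in\{-1,0\}$, put
$$R_k^\beta(x_0)=\{u\in X^*:\langle u,x-x_0\rangle+\beta(\alpha-m(x_0))\le k\rho(x,y,\alpha)\ \ \forall(x,y,\alpha)\},$$
and write $R_k=R_k^{-1}$. These sets are convex and increase with $k$. They are weak* compact, since $\rho$ is $2$-Lipschitz and $\rho(z_0)=0$. Put also
$$m_k(x)=\inf_{y,\alpha}\{\alpha+k\rho(x,y,\alpha)\},\qquad P_k=\{x:m_k(x)=m(x)\in\mathbb R\}.$$
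Then $m_k\le m$. The function $m_k$ is either identically $-\infty$, or finite, convex and $2k$-Lipschitz.

The next lemma is a form of the familiar link between multipliers and exact penalties (cf. [9]).

**Lemma 3.1.** *One has*
$$R(x_0)=\bigcup_kR_k(x_0)\subset\partial m(x_0),\qquad R^\infty(x_0)=\bigcup_kR_k^0(x_0)\subset\partial^\infty m(x_0).$$
*In particular, these sets are convex and independent of $y_0$. Moreover, $R_k(x_0)=\partial m_k(x_0)\neq\emptyset$ if $x_0\in P_k$, and $R_k(x_0)=\emptyset$ otherwise.*

*Proof.* Membership of $u$ in $R(x_0)$, respectively $R^\infty(x_0)$, means that
$$(u,0,\beta)\in N(z_0;C_1)+N(z_0;C_2)$$
with $\beta=-1$, respectively $\beta=0$. By (F1) and the sum rule, this cone equals $\bigcup_kk\,\partial\rho(z_0)$. This gives both equalities. The inclusions hold because $\rho=0$ on $C_1\cap C_2$.

Finally, $u\in R_k(x_0)$ means that $m(x_0)+\langle u,\cdot-x_0\rangle\le m_k$. Since $m_k(x_0)\le m(x_0)$, the last assertion follows. □

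**Definition 3.1.** (a) The *fibre formula* holds at $x_0$ if, for some $a,r>0$, the inequality in (2) holds at those points of $\mathbb B(z_0,r)$ whose first coordinate is $x_0$.

(b) The *intersection formula holds in the direction $h\in X$, with constant $a>0$*, if there are $r>0$, positive numbers $t_n\to0$, nonnegative numbers $\varepsilon_n\to0$ and vectors $h_n\to h$ such that, with $x_n=x_0+t_nh_n$,
$$d((x_n,\alpha),\operatorname{epi}m)\le a\rho(x_n,y,\alpha)+\varepsilon_nt_n\quad\text{whenever }\|y-y_0\|+|\alpha-m(x_0)|\le r.\tag{5}$$

We always have $d((x,\alpha),\operatorname{epi}m)\le d((x,y,\alpha),C_1\cap C_2)$. Hence (2) implies (5) in every direction with one constant, and the fibre formula implies (5) in the direction $0$.

**Lemma 3.2.** *Let $\beta\in\{-1,0\}$, $(u,\beta)\in N((x_0,m(x_0));\operatorname{epi}m)$ and $\nu=\max(\|u\|,|\beta|)$. If (5) holds in the direction $h$ with constant $a$, then some $v\in R^\beta_{a\nu}(x_0)$ satisfies $\langle v,h\rangle\ge\langle u,h\rangle$.*

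*Proof.* The function
$$\varphi(x)=\inf\{a\nu\rho(x,y,\alpha)-\beta(\alpha-m(x_0)):\|y-y_0\|+|\alpha-m(x_0)|\le r\}$$
is finite, convex and Lipschitz, and $\varphi(x_0)\le0$. Since $(u,\beta)$ is a normal vector of norm $\nu$,
$$\langle u,x-x_0\rangle+\beta(\alpha-m(x_0))\le\nu\,d((x,\alpha),\operatorname{epi}m)\qquad\forall(x,\alpha).$$
Together with (5), this gives $\varphi(x_n)\ge t_n\langle u,h_n\rangle-\nu\varepsilon_nt_n$. Letting $n\to\infty$, we obtain first $\varphi(x_0)=0$ and then $\varphi'(x_0;h)\ge\langle u,h\rangle$.

By (F2), choose $v\in\partial\varphi(x_0)$ with $\langle v,h\rangle=\varphi'(x_0;h)$. Then $v$ satisfies the inequality defining $R^\beta_{a\nu}(x_0)$ near $z_0$, with equality at $z_0$. By convexity, it satisfies that inequality everywhere. □

**Proposition 3.1.** *Let $m$ be continuous at $x_0$. Then (5) holds in the direction $h$ if and only if $\langle v,h\rangle=m'(x_0;h)$ for some $v\in R(x_0)$.*

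*Proof.* If (5) holds, apply Lemma 3.2 to some $u\in\partial m(x_0)$ with $\langle u,h\rangle=m'(x_0;h)$, and use $R(x_0)\subset\partial m(x_0)$.

Conversely, let $v\in R_k(x_0)$, $k\ge1$, satisfy $\langle v,h\rangle=m'(x_0;h)$. For small $t>0$ and all $y,\alpha$,
$$m(x_0+th)-\alpha\le k\rho(x_0+th,y,\alpha)+\big[m(x_0+th)-m(x_0)-t\,m'(x_0;h)\big].$$
The bracket is nonnegative and is $o(t)$. Since $d((x,\alpha),\operatorname{epi}m)\le(m(x)-\alpha)^+$, we obtain (5). □

**Proposition 3.2.** *Let $x_0\in\operatorname{int}\operatorname{dom}m$. The following are equivalent:*

1. *the multiplier rule (4) holds at $x_0$;*
2. *$R(x_0)\ne\emptyset$;*
3. *(5) holds in the direction $0$.*

*They follow from the fibre formula at $x_0$, and also from (3).*

*Proof.* By (F3), $m$ is continuous at $x_0$. So assertions 2 and 3 are equivalent by Proposition 3.1. The last claim follows, since the fibre formula gives assertion 3 and $\partial m(x_0)\neq\emptyset$. Taking $Y^*$-components shows that 2 implies 1.

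Assume 1. As $R(x_0)$ does not depend on the solution chosen, we may suppose that $y^*\in\partial f(x_0,\cdot)(y_0)$ and $-y^*\in N(y_0;F(x_0))$. Put
$$\varphi(x)=\inf_y\{f(x,y)-\langle y^*,y\rangle\},\qquad\psi(x)=\inf_{y\in F(x)}\langle y^*,y\rangle.$$
At $x_0$ both infima are attained at $y_0$, and both domains contain $\operatorname{dom}m$. By (F3) and (F2), there are $x^*\in\partial\varphi(x_0)$ and $v^*\in\partial\psi(x_0)$. The two subgradient inequalities say that $(x^*,y^*)\in\partial f(x_0,y_0)$ and $v^*\in D^*F(x_0,y_0)(y^*)$. Thus $x^*+v^*\in R(x_0)$. □

## 4 Main results

We begin with a single parameter. Part (a) of the first theorem contains [2, Theorem 4.1].

**Theorem 4.1.** *Let $y_0\in M(x_0)$.*

*(a) If (5) holds with one constant for all directions in a dense subset of $X$, then*
$$\partial m(x_0)=R(x_0),\qquad\partial^\infty m(x_0)=R^\infty(x_0).$$

*(b) If (5) holds in every direction, with a constant depending on the direction, then $\partial m(x_0)=\operatorname{cl}^*R(x_0)$. If moreover $m$ is continuous at $x_0$, then $\partial m(x_0)=\operatorname{cl}R(x_0)$, and $R(x_0)$ contains every weak\* exposed point of $\partial m(x_0)$.*

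*(c) If $m$ is continuous at $x_0$ and (3) holds, then (5) holds in every direction.*

*Proof.* (a) Let $(u,\beta)$ and $\nu$ be as in Lemma 3.2. By that lemma, the weak* compact convex set $R^\beta_{a\nu}(x_0)$ is nonempty, and its support function majorizes $\langle u,\cdot\rangle$ on a dense set. By continuity it does so everywhere. Hence $u\in R^\beta_{a\nu}(x_0)$ by separation, and Lemma 3.1 gives both formulas.

(b) The first equality follows from Lemmas 3.1 and 3.2 by separation. Let $m$ be continuous at $x_0$. By Proposition 3.1, every $h$ attains its maximum over $\partial m(x_0)$ at a point of $R(x_0)$. This gives the claim on exposed points.

For the norm closure we use an argument known from the theory of boundaries of convex sets (cf. [10]). Suppose that $u\in\partial m(x_0)$ and $d(u,R(x_0))>\delta>0$. For large integers $k$, the set $R_k(x_0)+\delta\mathbb B_{X^*}$ is nonempty, convex and weak* compact, and it misses $u$. So there is a unit vector $h_k$ with
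$$\langle v,h_k\rangle\le\langle u,h_k\rangle-\delta\qquad\forall v\in R_k(x_0).$$
As the sets $R_k(x_0)$ increase, every $v\in R(x_0)$ satisfies $\limsup_k\langle v,h_k\rangle\le\limsup_k\langle u,h_k\rangle-\delta$. This contradicts (F4).

(c) This follows from Proposition 3.1 and (F2). □

Since $R(x_0)$ is convex, parts (b) and (c) give the following criterion.

**Corollary 4.1.** *Let $y_0\in M(x_0)$ and let $m$ be continuous at $x_0$. Suppose that $\partial m(x_0)$ is the convex hull of its weak\* exposed points, as happens when $X=\mathbb R$ or $\partial m(x_0)$ is a polytope. Then (3) holds if and only if (5) holds in every direction.*

We now assume (5) only in the direction $0$, but at each parameter.

**Theorem 4.2.** *Let $\Omega\subset X$ be open, and suppose that $M(x)\neq\emptyset$ and (4) holds for every $x\in\Omega$. Then there is a d.c. scattered set $E\subset\Omega$ such that, for each $x\in\Omega\setminus E$,*
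$$\partial m(x)=R(x)=R_k(x)\quad\text{for some }k=k(x).$$
*In particular, (3) holds on a dense open subset of $\Omega$.*

*Proof.* By (F3), $m$ is continuous on $\Omega$, so the sets $P_k\cap\Omega$, $k\in\mathbb N$, are closed in $\Omega$. They cover $\Omega$, by Proposition 3.2 and Lemma 3.1. Put
$$E=\{x\in\Omega:\partial m(x)\ne R_k(x)\text{ for all }k\in\mathbb N\},$$
and let $A\subset E$ be nonempty.

The set $Q=\Omega\cap\operatorname{cl}A$ is open in a complete metric space, so it is a Baire space. Hence there are $k$ and an open ball $U\subset\Omega$, centred in $Q$, with $Q\cap U\subset P_k$. This ball meets $A$. After shrinking it, we may assume that $m$ is $L$-Lipschitz on $U$. The function
$$\hat m(x)=\inf_{x'\in U}\{m(x')+L\|x-x'\|\}$$
is convex and Lipschitz on $X$ and equals $m$ on $U$. Therefore $g=(\hat m-m_k)^+$ belongs to $\mathcal D_+$ and equals $m-m_k$ on $U$.

Let $x\in A\cap U$. Then $g(x)=0$, so $g'(x;\cdot)\ge0$. If $g'(x;\cdot)$ vanished identically, we would have $m'(x;\cdot)=m_k'(x;\cdot)$. By (F2) and Lemma 3.1, this would give $\partial m(x)=\partial m_k(x)=R_k(x)$, contrary to $x\in E$. So $x$ is a corner zero of $g$, and $E$ is d.c. scattered. The last claim follows from Proposition 2.1(i). □

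**Corollary 4.2.** *Let $M(x)\ne\emptyset$ on an open set $\Omega$. Then (3) holds on a dense open subset of $\Omega$ if and only if (4) holds on a residual subset of $\Omega$.*

*Proof.* Necessity follows from Proposition 3.2. Conversely, the relatively closed sets $P_k\cap\Omega$ cover a residual subset of $\Omega$, so the union of their interiors is dense in $\Omega$. On the interior of $P_k\cap\Omega$ we have $\partial m=\partial m_k=R_k$. □

The category argument also applies when $\operatorname{dom}m$ has empty interior.

**Proposition 4.1.** *Let $Q\subset X$ be a convex $G_\delta$ set. Suppose that, at each $x\in Q$, the sets $M(x)$ and $\partial m(x)$ are nonempty and the fibre formula holds. Then*
$$R(x)\subset\partial m(x)\subset R(x)+N(x;Q)$$
*on a dense relatively open subset of $Q$.*

*Proof.* By Lemmas 3.1 and 3.2, the sets $P_k\cap Q$ cover $Q$. They are closed in $Q$, because $m_k\le m$ and $m$ is lower semicontinuous wherever it has a subgradient. As $Q$ is a Baire space, the union of their interiors in $Q$ is dense in $Q$.

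Let $x$ lie in the interior of $P_k\cap Q$ in $Q$, and let $u\in\partial m(x)$. Then $x$ minimizes $m_k-\langle u,\cdot\rangle$ on $Q$ locally, hence globally. So $u\in\partial m_k(x)+N(x;Q)$. □

For instance, if $Q$ is the set of strictly positive sequences in $\ell^2$, then $N(x;Q)=\{0\}$ and the conclusion is (3).

To show that Theorem 4.2 is optimal, we need a way of building programs.

**Lemma 4.1.** *Let $E\subset X$ and let $J$ be countable. For $j\in J$ and $k=1,2,\dots$, let $g_{j,k}=\varphi_{j,k}-\psi_{j,k}\ge0$, with $\varphi_{j,k},\psi_{j,k}$ Lipschitz and convex. Assume that*

*(i) for each $x\in X$ there is $k$ such that $g_{j,k}(x)=0$ for all $j$;*

*(ii) for each $x\in E$ there are $j$ and $h$ such that $g_{j,k}(x)=0$ and $g_{j,k}'(x;h)>0$ for all $k$.*

*Then there is a program (1), with $Y=\mathbb R$ and $F\equiv M\equiv\{0\}$, for which the fibre formula holds at every $x\in X$ and (3) fails at every $x\in E$. Its marginal function is $m=\sum_{j,k}c_{j,k}\varphi_{j,k}$, where $c_{j,k}>0$ and $\sum_{j,k}c_{j,k}\operatorname{Lip}\varphi_{j,k}\le1$.*

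*Proof.* Choose $c_{j,k}>0$ with
$$\sum_{j,k}c_{j,k}\big(\operatorname{Lip}\varphi_{j,k}+\operatorname{Lip}\psi_{j,k}+|\varphi_{j,k}(0)|+|\psi_{j,k}(0)|\big)\le1.$$
Define $m$ as stated, and put $\mu_k=m-\sum_jc_{j,k}g_{j,k}$. Thus $\mu_k$ arises from the series for $m$ on replacing $\varphi_{j,k}$ by $\psi_{j,k}$ for this one value of $k$. It is convex and $1$-Lipschitz, and $\mu_k\le m$. Let
$$f(x,y)=\sup_{k\ge1}\{\mu_k(x)-ky\}\ \text{ if }y\ge0,\qquad f(x,y)=+\infty\ \text{ if }y<0.$$
This function is proper, convex and lower semicontinuous. By (i), $f(x,0)=m(x)$, so $m$ is the marginal function.

*The fibre formula.* Fix $x$, choose $k$ with $\mu_k(x)=m(x)$, and let $z=(x,y,\alpha)$. For $z'=(x',y',\alpha')\in C_1$ we have $\alpha'\ge m(x)-\|x-x'\|-ky'$. Hence $m(x)-\alpha\le k\|z-z'\|+k|y|$. Since $d(z,C_2)=|y|$, it follows that
$$d(z,C_1\cap C_2)\le|y|+(m(x)-\alpha)^+\le(k+1)\rho(z).$$

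*Failure of (3).* Let $x\in E$, take $j,h$ from (ii), and choose $u\in\partial m(x)$ with $\langle u,h\rangle=m'(x;h)$. Suppose that $u\in R(x)$. As $D^*F(x,0)\equiv\{0\}$, we have $(u,-\lambda)\in\partial f(x,0)$ for some $\lambda\in\mathbb R$.

Fix an integer $n>\max(\lambda,1)$. By (ii), there is $\delta>0$ such that $\mu_k(x+th)\le m(x+th)-\delta t$ for all $k<n$ and all small $t>0$. Put $y=\delta t/n$. For $k\ge n$ we have $ky\ge\delta t$. So every term in the supremum defining $f(x+th,y)$ is at most $m(x+th)-\delta t$. Consequently,
$$m(x)+t\,m'(x;h)-\lambda\delta t/n\le f(x+th,y)\le m(x+th)-\delta t.$$
Subtracting $m(x)$, dividing by $t$ and letting $t\downarrow0$ gives $\lambda\ge n$, a contradiction. □

**Theorem 4.3.** *Let $X$ be separable. A set $E\subset X$ is d.c. scattered if and only if there is a program satisfying the hypotheses of Theorem 4.2 with $\Omega=X$ for which (3) fails at every point of $E$. The program can be chosen with $Y=\mathbb R$, with $m$ Lipschitz, and with the fibre formula valid at every parameter.*

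*Proof.* The "if" part follows from Theorem 4.2. Let $E$ be d.c. scattered. By transfinite recursion, put
$$A_\xi=E\setminus\bigcup_{\eta<\xi}U_\eta$$
and, as long as $A_\xi\ne\emptyset$, choose $U_\xi$ and $g_\xi$ for $A_\xi$ as in Definition 2.1. The open sets $\bigcup_{\eta<\xi}U_\eta$ increase strictly. Since $X$ has a countable base, the recursion stops at a countable ordinal $\theta$, and $E=\bigcup_{\xi<\theta}(A_\xi\cap U_\xi)$.

Using Proposition 2.1(ii), put
$$W_{\xi,k}=\{x\in U_\xi:d(x,A_\xi)<1/k\},\qquad g_{\xi,k}=\min(g_\xi,b_{W_{\xi,k}})\in\mathcal D_+.$$
Near each point of $A_\xi\cap U_\xi$, the function $g_{\xi,k}$ coincides with $g_\xi$. This gives condition (ii) of Lemma 4.1.

The function $g_{\xi,k}$ vanishes on $A_\xi\cap U_\xi$ and outside $W_{\xi,k}$. In particular, it vanishes on $\operatorname{cl}A_\xi$. Therefore
$$g_{\xi,k}(x)>0\ \Longrightarrow\ 0<d(x,A_\xi)<1/k.\tag{6}$$
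For fixed $x$, the numbers $d(x,A_\xi)$ are nondecreasing in the ordinal $\xi$. So the positive ones, if there are any, have a least element. By (6), condition (i) holds for large $k$. Lemma 4.1 completes the proof. □

On the line, containment can be improved to equality. Sets with property (c) below are known in real analysis as splattered sets; see [11].

**Theorem 4.4.** *For $E\subset\mathbb R$, the following are equivalent:*

*(a) $E$ is exactly the set where (3) fails, for some program satisfying the hypotheses of Theorem 4.2 with $\Omega=X=\mathbb R$;*

*(b) $E$ is d.c. scattered;*

*(c) every nonempty $A\subset E$ contains a point that is isolated in $A$ from at least one side.*

*Proof.* Theorem 4.2 gives (a)⇒(b). A corner zero of $g$ is isolated from one side among the zeros of $g$, which gives (b)⇒(c).

Assume (c), and let $A\subset E$ be nonempty. Let $A'$ consist of the points of $A$ that are two-sided accumulation points of $A$. If $A'$ were dense in $A$, each of its points would be a two-sided accumulation point of $A'$, contrary to (c). Hence some open set $U$ meets $A$ and misses $A'$.

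Run the recursion from the proof of Theorem 4.3 with such sets $U_\xi$. A subset of $\mathbb R$ has only countably many points isolated from one side, so $E$ is countable. For $e\in A_\xi\cap U_\xi$, choose $s_e\in\{-1,1\}$ and $\gamma_e>0$ such that $e+s_et\notin A_\xi$ for $0<t<\gamma_e$. With $\gamma=\min(\gamma_e,1/k)$, put
$$g_{e,k}(e+s_et)=t(\gamma-t)^2\quad(0\le t\le\gamma),\qquad g_{e,k}=0\ \text{ elsewhere}.$$
These functions satisfy implication (6), and so condition (i) of Lemma 4.1 with $J=E$. They satisfy condition (ii) with $h=s_e$.

Let $\psi_{e,k}$ be a $C^1$ convex function with second derivative $4\gamma$ inside the support of $g_{e,k}$ and $0$ outside it. Both $\psi_{e,k}$ and $\varphi_{e,k}=g_{e,k}+\psi_{e,k}$ are convex and Lipschitz, and $\varphi_{e,k}$ is differentiable except at $e$.

For the program of Lemma 4.1, (3) fails on $E$. If $x\notin E$, the series for $m$ can be differentiated termwise at $x$, by dominated convergence. So $\partial m(x)$ is a singleton. It contains the nonempty set $R(x)$, and (3) holds. □

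For example, the endpoints of the gaps of the Cantor set form an exceptional set. The points of the Cantor set whose ternary expansion ends in $0202\ldots$ are not all contained in any exceptional set, although they too form a countable nowhere dense set.

For finite smooth systems the exceptional set disappears, and multipliers are needed only at a dense set of parameters. A finite system of convex inequalities satisfies the *Slater condition* if some solution satisfies all the nonaffine inequalities strictly. For continuous Gâteaux differentiable functions, the normal cones to the solution set are then generated by the active gradients.

**Theorem 4.5.** *Let $f=f_0+\delta_D$, where*
$$D=\{g_i\le0,\ i\in I\},\qquad\operatorname{Gr}F=\{g_i\le0,\ i\in J\}.$$
*Here $I,J$ are finite and disjoint, $f_0$ and the $g_i$ are continuous real convex functions on $X\times Y$, and the $g_i$ are Gâteaux differentiable. Suppose that each of the two systems separately satisfies the Slater condition, and that $M(x)\neq\emptyset$ on a nonempty open set $\Omega$. Then (3) holds at every point of $\Omega$ if and only if (4) holds on a dense subset of $\Omega$.*

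*Proof.* Necessity follows from Proposition 3.2. For sufficiency, we isolate the implicit equalities, as in [16], and use Mangasarian's argument [12] on constant gradients.

Let $S=D\cap\operatorname{Gr}F$ and $I_0=\{i\in I\cup J:g_i=0\text{ on }S\}$. By averaging, there is $\bar w\in S$ with $g_i(\bar w)<0$ for all $i\notin I_0$.

Let $i\in I_0$ and $w\in S$. As $g_i$ vanishes on $[w,\bar w]$, its gradient at the midpoint annihilates $w-\bar w$. That gradient is therefore a subgradient at both endpoints. Hence $\nabla g_i(w)=\nabla g_i(\bar w)$, and $\ell_i=\langle\nabla g_i(\bar w),\cdot-\bar w\rangle$ vanishes on $S$.

The system defining
$$\tilde S=\{\ell_i\le0\ (i\in I_0),\quad g_i\le0\ (i\notin I_0)\}\supset S$$
satisfies the Slater condition. So, for $w\in S$,
$$N(w;\tilde S)=\operatorname{cone}\{\nabla g_i(w):g_i(w)=0\}=N(w;D)+N(w;\operatorname{Gr}F).$$
Put $\tilde m(x)=\inf\{f_0(x,y):(x,y)\in\tilde S\}$, so that $\tilde m\le m$. For $y\in M(x)$, the sum rule gives
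$$u\in R(x)\iff(u,0)\in\partial(f_0+\delta_{\tilde S})(x,y)\iff\tilde m(x)=m(x)\text{ and }u\in\partial\tilde m(x).\tag{7}$$

By the hypothesis and Proposition 3.2, $\tilde m$ has a subgradient and equals $m$ at each point of a dense subset of $\Omega$. So $\tilde m$ is proper and convex, and it is majorized on $\Omega$ by the continuous function $m$. It is therefore continuous on $\Omega$, and $\tilde m=m$ there. Now (7) gives (3) throughout $\Omega$. □

## 5 Comparisons with some known results

Condition (2) implies the full sum rule
$$\partial(f+\delta_{\operatorname{Gr}F})(x_0,y_0)=\partial f(x_0,y_0)+N((x_0,y_0);\operatorname{Gr}F).\tag{8}$$
One-point versions of metric conditions that lead to such rules were studied in [5, 19], and Theorem 4.1(a) rests on the same kind of separation argument. However, (5) measures only the distance to $\operatorname{epi}m$, and only along sequences of fibres. The conditions in [3, 4, 7, 8, 17] give (3) at every parameter with a solution. Our hypotheses imply neither this nor (8).

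**Example 5.1.** Let $X=\mathbb R$, $Y=\mathbb R^2$, $F(x)=\{y:y_2\le0\}$ and, for $\kappa\in\{0,1\}$,
$$f(x,y)=|x|+\kappa\,(x^2-\sqrt{y_2})^+\ \text{ if }y_2\ge y_1^2,\qquad f(x,y)=+\infty\ \text{ otherwise}.$$
Then $M(x)=\{0\}$ and $m(x)=|x|+\kappa x^2$.

Let $\kappa=0$. At every parameter, the $y_1$-component is arbitrary on the left of (8) and zero on the right. So (8) and (2) fail everywhere. Condition (4) holds, and Theorem 4.5 gives (3) everywhere, including at the kink of $m$.

Let $\kappa=1$. Then (8) still fails at $x_0=0$. Moreover, (3) fails at each $x\ne0$, because $\partial f(x,0)=\emptyset$. Yet $f(x,y)\ge|x|$ gives
$$(m(x)-\alpha)^+\le d((x,y,\alpha),C_1)+x^2.$$
So (5) holds at $0$ in every direction with $a=1$, and Theorem 4.1(a) applies.

The closure in Theorem 4.1(b) cannot be omitted, even for two parameters.

**Example 5.2.** Let $K\subset\mathbb R^2$ be the sum of $[-1,0]\times\{0\}$ and the closed Euclidean unit disc. Its point $u_0=(0,1)$ is extreme but not exposed. The compact sets $K_k=\operatorname{conv}(K\setminus\mathbb B(u_0,1/k))$ increase, and their union is $K\setminus\{u_0\}$.

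Let $H$ be the closed convex hull of $\bigcup_{k\geq1}K_k\times(-\infty,-k]$. Take for $f$ the support function of $H$, and let $F\equiv\{0\}\subset\mathbb R$. Then $\partial m(0)=K$, and $R(0)$ is the projection of $H$ on $\mathbb R^2$.

Let $(u,-\lambda)\in H$, and take an integer $n\ge2\lambda+2$. Convex combinations that approximate this point closely put weight at least $1/2$ on the indices $k\le n$. Hence $u\in\frac12K_n+\frac12K$, which excludes $u=u_0$. Thus $R(0)=K\setminus\{u_0\}$. Since $u_0$ is not exposed, Proposition 3.1 shows that (5) holds in every direction.

For general data, "residual" in Corollary 4.2 cannot be replaced by "dense".

**Example 5.3.** Enumerate $\mathbb Q=\{q_1,q_2,\dots\}$. Let $X=Y=\mathbb R$, $F\equiv\{0\}$, and
$$f(x,y)=\sup_k\{2q_kx-q_k^2-ky\}+\delta_{[0,\infty)}(y).$$
Then $m(x)=x^2$. Condition (4) says that, for some $\lambda$, one has $\inf_k\{(x-q_k)^2+ky\}\le\lambda y$ for all $y>0$. This holds exactly when $x$ is rational.

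**Remark 5.1.** Under the hypotheses of Theorem 4.2, Proposition 3.2 alone gives (3) wherever $m$ is Gâteaux differentiable. For separable $X$, Zajíček [18] showed that the nondifferentiability points are covered by countably many d.c. hypersurfaces, and that this is optimal. His theorem is the model for Theorem 4.3.

Differentiability does not, however, account for Theorem 4.2. The kinks of a convex function on $\mathbb R$ may be dense, and $x\mapsto\limsup_n|x_n|$ is nowhere Gâteaux differentiable on $\ell^\infty$ [13]. Theorem 4.2 gives (3) on a dense open set in these cases too. On the other hand, an isolated kink can be exceptional, and there one needs Theorem 4.1 or Theorem 4.5.

## 6 Conclusions

The intersection formula of [2] can be replaced by a strictly weaker directional estimate with a common constant, which also yields the singular subdifferential. On an open set of parameters with solutions, the multiplier rule for the individual problems already gives the subdifferential formula outside a d.c. scattered set. This class of sets is optimal for separable parameter spaces, and it is exactly the class of exceptional sets on the line. We have not determined the exact exceptional sets in higher dimensions, nor whether Theorem 4.3 extends to nonseparable spaces.
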